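# Uniformly Initialized Quantum Walk Encodings Can Need Exponential Time or Precision for Every Number of Walkers

Claude

*Autonomous unpublished manuscript*

## Abstract

Thabet et al. build positional encodings from the correlations of $k$ interacting quantum walkers, and suggest that large $k$ may bring a quantum advantage. Known lower bounds leave this possibility open, because each one holds only up to some number of walkers. We prove lower bounds that hold for all $k$ at once, for XY walks started in the uniform superposition. We construct non-isomorphic $n$-node graphs of bounded degree whose sorted correlation matrices at time $t$ differ by at most $|t|\,2^{-\Omega(n)}$, and dense graphs for which they differ by at most $|t|\,n^{-\Omega(n)}$. The same bounds hold for the return probability, where they are sharp for these pairs up to the constant in the exponent. We also obtain the bound $|t|\,n^{-\Omega(\log n)}$ for graphs that 1-WL distinguishes and, using a recent result on Latin square graphs, for strongly regular graphs. All four bounds come from one approximation theorem for XY dynamics on spectral expanders, whose error does not depend on the number of walkers.

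## 1 Introduction

Positional encodings give a graph neural network structural information that message passing cannot compute. Thabet et al. (2024) obtain such encodings from quantum dynamics. In their $k$-particle quantum walk ($k$-QW), $k$ walkers move on the graph under the XY hamiltonian, and the resulting correlations become features of node pairs.

They observe that two walkers separate the members of two families of strongly regular graphs (SRGs), and they propose a route to quantum advantage. The $k$-dimensional Weisfeiler-Lehman test ($k$-WL) costs at least $n^k$ operations. On a quantum device, extra walkers only change the initial state, and estimating a correlator to precision $\varepsilon$ takes $O(\varepsilon^{-2})$ shots for every $k$. They note that the argument assumes that the $k$-QW is stronger than $k$-WL.

The argument also needs differences between graphs to appear at a reasonable time and precision. We show that, for walks started in the uniform superposition, this can fail for every $k$ simultaneously. The reason is energy conservation. On a good expander, the state stays close at all times to a subspace whose dynamics can be described by tuples of $r$ nodes. The required $r$ depends on the expansion, the time and the precision, but not on $k$.

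Section 2 reviews earlier work, and Section 3 defines the encodings and their truncations. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the appendix.

## 2 Related works and contributions

### 2.1 Quantum walks and the WL test

Audenaert et al. (2007) studied the $k$-particle sectors of the XY hamiltonian as graph invariants. They pointed out that $k$ of order $n$ might be tractable on a quantum computer. Gamble et al. (2010) separated many SRGs with two interacting walkers.

Alzaga et al. (2010) proved that $2k$-WL determines the $k$-particle spectrum. Related limitations are due to Barghi and Ponomarenko (2009) and Smith (2010). These results are exact, but they say nothing once $k$ exceeds the WL dimension needed to separate the pair.

In the other direction, Kasture et al. (2025) show that uniformly initialized walks separate certain Cai-Fürer-Immerman (CFI) pairs. Their computed gaps, for $k\le3$, appear to shrink with $k$. Szegedy (2019) reports exponentially shrinking gaps for Ising circuits, also numerically.

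### 2.2 Hard pairs of graphs

We use the construction of Cai et al. (1992) in the form studied by Roberson (2022), Neuen (2024), and Neuen and Seppelt (2026). The link between WL and homomorphism counts is due to Dvořák (2010) and Dell et al. (2018). The link between pathwidth and products of tuple-indexed matrices is developed by Grohe et al. (2022). A recent preprint (arXiv:2612.27922) gives SRGs of logarithmic WL dimension; see also arXiv:2612.29404.

### 2.3 Collective spin dynamics

It is well known in physics that a gap between total-spin sectors protects symmetric states (Rey et al., 2008; Comparin et al., 2022). Tindall et al. (2022) show that spin systems on dense random graphs behave collectively in equilibrium. For the Bose gas, exponential bounds on the number of excitations are known (Mitrouskas and Pickl, 2023), and conserved powers of the hamiltonian are a standard source of a priori estimates (Erdős et al., 2007). We adapt these ideas to obtain an estimate that is uniform in the particle number and remains useful at bounded degree.

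### 2.4 Contributions

For uniformly initialized XY walks, we bound the difference between the sorted correlation matrices of two non-isomorphic graphs as follows. Each bound holds for infinitely many $n$, all $t$, and all $0\le k\le n$.

| Pair of graphs | Difference at time $t$ |
|---|---|
| Degree at most $\Delta$, a large constant | $\lvert t\rvert\,\Delta^{-\Omega(n)}$ |
| Dense | $\lvert t\rvert\,n^{-\Omega(n)}$ |
| Distinguished by 1-WL | $\lvert t\rvert\,n^{-\Omega(\log n)}$ |
| Strongly regular (using arXiv:2612.27922) | $\lvert t\rvert\,n^{-\Omega(\log n)}$ |

To our knowledge, these are the first lower bounds that cover every number of walkers at long times. In the last two rows, the existing exact arguments reach only $O(\log n)$ walkers. In the first two rows, we show that the return probability attains the bound up to the constant in the exponent. We also give classical simulations, valid for every $k$, on some dense graph classes.

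## 3 Methods

### 3.1 Positional encodings from XY dynamics

Graphs are simple, with node set $[n]$, edge set $\mathcal E$ and adjacency matrix $A$. Each node carries a qubit, and $|S\rangle$ is the basis state whose occupied nodes form the set $S$. The hamiltonian

$$H_G=\sum_{\{i,j\}\in\mathcal E}(X_iX_j+Y_iY_j)$$

preserves each space $\mathbb H_k=\operatorname{span}\{|S\rangle:|S|=k\}$. We write $|u_k\rangle$ for the normalized uniform superposition in $\mathbb H_k$.

**Definition 3.1.** A *protocol* with $q$ anchors and $p\ge1$ layers consists of the following data, which do not depend on the input graph:

- a unit vector $\psi_0$ and a Hermitian operator $O$ with $\|O\|\le1$, both invariant under all qubit permutations that fix $1,\dots,q$;
- unitaries $U_1,\dots,U_p$ that commute with all qubit permutations;
- real times $t_1,\dots,t_p$, with total time $T=\sum_i|t_i|$.

For a tuple $a$ of $q$ distinct nodes, let $\psi_a$ and $O_a$ be obtained by relabelling qubit $i$ as $a_i$. The *encoding* of $a$ is

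$$f_G(a)=\langle\psi|O_a|\psi\rangle,\qquad \psi=U_pe^{-it_pH_G}\cdots U_1e^{-it_1H_G}\psi_a. \tag{1}$$

The *uniform $k$-QW* has $p=1$, $U_1=I$ and $\psi_0=u_k$. Taking $O=Z_1Z_2$ gives its correlation matrix, and $O=|u_k\rangle\langle u_k|$ gives its return probability. The definition also allows global mixing pulses, and up to $q$ localized walkers alongside any number of delocalized ones.

### 3.2 Comparing two graphs

We number the WL hierarchy so that 1-WL is colour refinement. Two graphs are $w$-WL-equivalent if and only if they satisfy the same sentences of counting logic with $w+1$ variables (Cai et al., 1992). Equivalently, they have the same homomorphism count $\hom(F,\cdot)$ for every $F$ of treewidth at most $w$ (Dvořák, 2010). We attach features to a graph by adding one relation for each feature value.

**Definition 3.2.** Two $n$-node graphs $G_0,G_1$ are *$(q,p,\delta)$-close* if there is a bijection $\pi$ between their $q$-tuples of distinct nodes such that

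$$|f_{G_0}(a)-f_{G_1}(\pi a)|\le T\delta$$

for every $a$ and every protocol with $q$ anchors and $p$ layers. They are close *at level $w$* if, in addition, each encoding value can be changed by at most $T\delta$ so that the two graphs, with all the changed encodings attached, are $w$-WL-equivalent.

For $q=2$, closeness implies that the sorted correlation matrices, which Thabet et al. compare, differ entrywise by at most $T\delta$. A comparison that tolerates additive error $\varepsilon$ therefore needs $T/\varepsilon>1/\delta$.

Closeness at level $w$ gives the same conclusion for every network bounded by $w$-WL on its inputs. Already for $w=1$, this includes the GD-WL test used to model graph transformers (Zhang et al., 2023).

### 3.3 Truncated encodings

Let $\mathbf S=\frac12\sum_i(X_i,Y_i,Z_i)$ be the total spin. For integers $0\le\ell\le n/2$, let $\Pi_\ell$ project onto total spin $n/2-\ell$. Let $\mathbb L_r$ be the range of $\Pi_{\le r}=\sum_{\ell\le r}\Pi_\ell$. Every $u_k$ lies in $\mathbb L_0$.

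For $r\ge q$, the *truncated encoding* $f^{(r)}_G$ is defined by (1) with $\Pi_{\le r}H_G\Pi_{\le r}$ in place of $H_G$.

To measure how far $G$ is from a weighted complete graph, let $\rho=|\mathcal E|/\binom n2>0$, let $J$ be the all-ones matrix, and set

$$d=\rho n,\qquad E=A-\rho(J-I),\qquad \lambda=\|E\|,\qquad \mu^2=\|E\|_F^2+\|E\mathbf 1\|^2,$$

$$\eta_r(G)=\frac{\lambda}{d}+\frac{\mu}{d\sqrt r}.$$

For a regular graph, $\mu^2\le dn$. Hence $\eta_r$ is small on a good regular expander as soon as $r\gg n/d$.

## 4 Theory

### 4.1 QWs and the WL test at finite precision

Write $H_G=\rho H_{K_n}+V$. The first term separates the range of $\Pi_\ell$ from the symmetric states by an energy of order $d\ell$. The following proposition bounds the second term for all particle numbers at once.

**Proposition 4.1.** There is an absolute constant $C_0$ such that, for every $\ell$,

$$\|V\Pi_\ell\|\le C_0\big(\lambda(\ell+1)+\mu\sqrt{\ell+1}\big).$$

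Together with energy conservation, it gives our approximation theorem.

**Theorem 4.2.** There is an absolute constant $C$ with the following property. Let $G$ have at least one edge, let $100\le r\le n/2$, and let $q\le r/100$. Every protocol with $q$ anchors and $p$ layers satisfies

$$|f_G(a)-f_G^{(r)}(a)|\le 15\,n^2\,T\,\big(Cp\,\eta_r(G)\big)^{r/200}.$$

The truncated encoding is determined by homomorphism counts of pathwidth $O(r)$, however many walkers it describes. This turns a WL lower bound into a precision lower bound.

**Proposition 4.3.** Let $G_0,G_1$ be $n$-node graphs with at least one edge, and let $r,q$ be as in Theorem 4.2. Put $\eta=\max_i\eta_r(G_i)$ and $\delta=30n^2(Cp\eta)^{r/200}$.

1. If $\hom(F,G_0)=\hom(F,G_1)$ for every $F$ of pathwidth less than $3r$, then the graphs are $(q,p,\delta)$-close.
2. If they are $3r$-WL-equivalent, then they are $(q,p,\delta)$-close at level $3r$.

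### 4.2 Pairs that are hard for every number of walkers

**Theorem 4.4.** There is a constant $c>0$ such that each of the following holds for infinitely many $n$, with non-isomorphic $n$-node graphs $G_0,G_1$.

**(a)** For any sufficiently large fixed $\Delta$, the graphs have maximum degree at most $\Delta$. They are $(q,p,\Delta^{-cn})$-close at level $\lceil cn\rceil$ for all $q\le cn$ and $p\le\Delta^{1/8}$.

**(b)** The graphs are $(n-7)$-regular. They are $(q,p,n^{-cn})$-close at level $\lceil cn\rceil$ for all $q\le cn$ and $p\le n^{1/8}$.

**(c)** The graphs are distinguished by 1-WL. They are $(q,p,n^{-c\log n})$-close for all $q\le c\log n$ and $p\le n^{1/8}$.

Isomorphism of bounded-degree graphs can be decided classically in polynomial time (Luks, 1982), whereas in (a) the encodings need exponential time or precision. Part (c) shows that, at polynomial time and precision, the sorted correlations of the uniform $k$-QW do not subsume even 1-WL, for any choice of $k$.

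The pairs in (a) and (b) are separated by a uniform walk in exact arithmetic, and the size of the separation matches our bounds.

**Proposition 4.5.** Let $G_0,G_1$ be the pair constructed for Theorem 4.4(a), or the pair constructed for (b) with $\Delta=n$. For some $k$ and some $t\ne0$, the return probabilities of their uniform $k$-QWs differ by at least $|t|\,(48\Delta)^{-3n/8}$.

The smallest valid $\delta$ for these pairs is therefore $\Delta^{-\Theta(n)}$. In particular, the exponent in Proposition 4.3 cannot in general be improved by more than a constant factor.

### 4.3 QWs on SRGs

The next result uses the Latin square graphs of arXiv:2612.27922, Corollary 3.5.

**Theorem 4.6.** There is a constant $c>0$ such that, for infinitely many $n$, two non-isomorphic $n$-node SRGs with the same parameters are $(q,p,n^{-c\log n})$-close at level $\lceil c\log n\rceil$, for all $q\le c\log n$ and $p\le n^{1/8}$.

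So the separations observed on small SRG families do not extend to all SRGs at polynomial time and precision, however many delocalized walkers are added. The truncation also gives classical algorithms.

**Proposition 4.7.** Fix $b,\gamma>0$ and let $|t|,1/\varepsilon\le n^b$. For every $k$, the correlation matrix of the uniform $k$-QW can be computed classically to entrywise error $\varepsilon$:

1. in polynomial time, if the complement of $G$ is regular of degree at most $n^{1-\gamma}$;
2. in time $n^{O(\log n/\log\log n)}$, if $G$ is a primitive SRG of degree at least $n/3$.

An SRG is primitive if it and its complement are connected. Part 2 applies to at least one graph in each complementary pair of primitive SRGs.

## 5 Discussion

Our results concern the XY hamiltonian, with initial states that are independent of the graph and symmetric outside the anchors. They do not cover Ising layers, ground-state encodings, or states in which many more walkers are placed individually. The error grows linearly with $T$, so infinite-time averages are also outside their scope. The constants are large, and the bounds do not address graphs of benchmark size.

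The lower bounds apply to the encoding values and, where a level is stated, to WL-bounded networks that must tolerate small errors in those values. An unrestricted algorithm could test isomorphism directly, and a network could use sampling noise as random node identifiers. Neither approach needs a quantum device.

We prove sharpness only for the return probability, and only for the pairs in Theorem 4.4(a) and (b).

## 6 Conclusion

On good expanders, the WL level that a uniformly initialized XY walk can reach is bounded in terms of the expansion, the evolution time and the precision, independently of the number of walkers. This gives exponential lower bounds at bounded degree and superpolynomial ones on SRGs. Whether comparable bounds hold for many localized walkers remains open.

## Appendix A. Methods

**Lemma A.1.** The space $\mathbb L_j$ is spanned by the vectors that are invariant under the pointwise stabilizer of some set of $j$ nodes.

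*Proof.* It suffices to treat $j\le n/2$, since $\mathbb L_{\lfloor n/2\rfloor}$ is the whole space. For a fixed set of $j$ nodes, the invariant vectors form $(\mathbb C^2)^{\otimes j}\otimes\mathrm{Sym}^{n-j}(\mathbb C^2)$. By the Clebsch-Gordan rule, the spins occurring in this space are exactly $n/2-\ell$ for $0\le\ell\le j$. The span over all sets is invariant under $SU(2)\times S_n$. By Schur-Weyl duality, the range of each $\Pi_\ell$ is irreducible under this group, and the claim follows. ∎

The lemma gives $\psi_a\in\mathbb L_q$. It also shows that a two-qubit operator maps $\mathbb L_j$ into $\mathbb L_{j+2}$. Since $V$ is a Hermitian sum of such operators,

$$\Pi_{\ell'}V\Pi_\ell=0\quad\text{whenever }|\ell-\ell'|>2. \tag{2}$$

The operator $\mathbf S^2$ is a linear combination of transpositions and the identity, so each $U_i$ commutes with each $\Pi_\ell$.

Finally, $H_{K_n}=2(\mathbf S^2-S_z^2)-n$. On the range of $\Pi_\ell$ we have $\mathbf S^2=\frac n2(\frac n2+1)-\ell(n+1-\ell)$. Therefore

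$$H_G=h(S_z)-K+V,\qquad K=\sum_\ell\kappa_\ell\Pi_\ell,\qquad \kappa_\ell=2\rho\,\ell(n+1-\ell), \tag{3}$$

where $h$ is a real polynomial. The operator $S_z$ commutes with $V$ and with every $\Pi_\ell$. For indices between $0$ and $n/2$,

$$d\ell\le\kappa_\ell\le2d\ell,\qquad 0\le\kappa_{\ell+1}-\kappa_\ell\le2d. \tag{4}$$

## Appendix B. Theory

### B.1 Proof of Proposition 4.1

The matrix $E$ is real and symmetric, has zero diagonal, and satisfies $\mathbf 1^\top E\mathbf 1=0$. For one-qubit operators $P,P'$, define

$$Q(P,P')=\sum_{i,j}E_{ij}P_iP'_j .$$

This expression is bilinear and symmetric in $P,P'$, and $V=\frac12\big(Q(X,X)+Q(Y,Y)\big)$. Put $b_\ell=\lambda(\ell+1)+\mu\sqrt{\ell+1}$.

**Reduction to $\ell$ walkers.** Let

$$\Xi=\sum_{P,P'\in\{X,Y,Z\}}Q(P,P')^2 .$$

A global $SU(2)$ rotation acts on these nine Hermitian operators by a real orthogonal matrix, so it fixes $\Xi$. Hence $\Xi$ preserves the range of $\Pi_\ell$, and its eigenspaces there are $SU(2)$-invariant. Each such eigenspace contains a vector with $S_z=n/2-\ell$, that is, a vector of $\mathbb H_\ell$. For a unit vector $\xi$ in the range of $\Pi_\ell$, we get

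$$\|V\xi\|^2\le\langle\xi|\Xi|\xi\rangle\le\sum_{P,P'\in\{X,Y,Z\}}\big\|Q(P,P')|_{\mathbb H_\ell}\big\|^2 .$$

Let $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$. By bilinearity, it remains to show that $Q(P,P')$ has norm $O(b_\ell)$ on $\mathbb H_\ell$ for $P,P'\in\{\sigma^+,\sigma^-,Z\}$. For $|S|=\ell$, write $z_S=\mathbf 1-2\cdot\mathbf 1_S$.

**The operator $Q(Z,Z)$.** It is diagonal, with entries

$$z_S^\top Ez_S=-4\,\mathbf 1_S^\top E\mathbf 1+4\,\mathbf 1_S^\top E\mathbf 1_S .$$

Its norm is at most $4\mu\sqrt\ell+4\lambda\ell$.

**The operator $Q(\sigma^+,\sigma^-)$.** It is Hermitian and preserves $\mathbb H_\ell$. Its quadratic form at a unit vector $\xi\in\mathbb H_\ell$ satisfies

$$\Big|\sum_{i,j}E_{ij}\langle\sigma_i^-\xi,\sigma_j^-\xi\rangle\Big|\le\lambda\sum_i\|\sigma_i^-\xi\|^2=\lambda\ell .$$

**The operator $Q(\sigma^+,Z)$.** It maps $|S\rangle$ to $\sum_{i\notin S}(Ez_S)_i\,|S\cup\{i\}\rangle$. Each output set arises from $\ell+1$ input sets. By Cauchy-Schwarz, the norm is at most

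$$\sqrt{\ell+1}\,\max_S\|Ez_S\|\le\sqrt{\ell+1}\,\big(\mu+2\lambda\sqrt\ell\big).$$

**The operator $Q(\sigma^+,\sigma^+)$.** Let $c_i^\dagger$ be bosonic creation operators, and put $\mathcal P=\sum_{i,j}E_{ij}c_i^\dagger c_j^\dagger$. Our operator is the compression of $\mathcal P$ to states with occupation numbers $0$ and $1$. It is therefore enough to bound the norm $\beta_\ell$ of $\mathcal P$ on the $\ell$-boson space. The commutation relations give

$$[\mathcal P^\dagger,\mathcal P]=2\|E\|_F^2+4\sum_{i,j}(E^2)_{ij}c_i^\dagger c_j .$$

Thus $\beta_\ell^2\le\beta_{\ell-2}^2+2\mu^2+4\lambda^2\ell$, with $\beta_{-1}=\beta_{-2}=0$. It follows that

$$\beta_\ell^2\le(\ell/2+1)(2\mu^2+4\lambda^2\ell)=O(b_\ell^2).$$

The remaining operators, $Q(\sigma^-,Z)$ and $Q(\sigma^-,\sigma^-)$ on $\mathbb H_\ell$, are the adjoints of the last two on $\mathbb H_{\ell-1}$ and $\mathbb H_{\ell-2}$. ∎

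### B.2 Proof of Theorem 4.2

Set $C=200C_0$, $\eta=\eta_r(G)$ and $\Pi=\Pi_{\le r}$. If $\eta=0$, then $V=0$ and the truncation is exact. Assume $\eta>0$.

We claim that at every moment of the truncated evolution, its state $\tilde\psi$ satisfies

$$\|(\Pi_{r-1}+\Pi_r)\tilde\psi\|\le e^2(Cp\eta)^{r/200}. \tag{5}$$

This is trivial if $Cp\eta\ge1$. Otherwise, put

$$m=\Big\lfloor\frac r{400}\ln\frac1{Cp\eta}\Big\rfloor .$$

On $\mathbb L_r$, define

$$M=K+\frac{dr}{100},\qquad \tilde V=\Pi V\Pi,\qquad \tilde M=M-\tilde V .$$

We compare the $m$-th power of $M$ with that of $\tilde M$, which is conserved within each layer.

**Comparing the powers.** The eigenvalues of $M$ are $M_\ell=\kappa_\ell+dr/100\ge d(\ell+r/100)$. Since $r\ge100$, Proposition 4.1 gives

$$\|V\Pi_\ell\|/M_\ell\le10C_0\eta .$$

By (4), $M_{\ell'}/M_\ell\le1+400/r$ whenever $|\ell-\ell'|\le2$.

Let $L_j=M^j\tilde VM^{-j-1}$. By (2), this operator is a sum of five block diagonals, and the norm of a block diagonal is the largest norm of its blocks. For $0\le j\le m$, therefore,

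$$\|L_j\|\le50C_0\eta\,e^{400j/r}\le\frac1{4p}.$$

By induction on the exponent,

$$\Lambda:=\tilde M^mM^{-m}=(I-L_0)(I-L_1)\cdots(I-L_{m-1}).$$

So $\Lambda$ is invertible, and for every real $t$,

$$\|M^me^{it\tilde M}M^{-m}\|=\|\Lambda^{-1}e^{it\tilde M}\Lambda\|\le\Big(\frac{1+1/(4p)}{1-1/(4p)}\Big)^m\le2^{m/p}.$$

**Bounding the tail.** By (3), the truncated evolution for time $t$ equals $e^{it\tilde M}$ times a unitary that commutes with $M$. Each $U_i$ also commutes with $M$. Since $\psi_a\in\mathbb L_q$ and $q\le r/100$, at every moment we have

$$\|M^m\tilde\psi\|\le2^m\|M^m\psi_a\|\le2^m(2dq+dr/100)^m\le(0.06\,dr)^m .$$

For $\ell\ge r-1$ we have $M_\ell\ge dr$. The left side of (5) is thus at most $0.06^m\le e^{-2m}$. The definition of $m$ now gives (5).

**Comparing the evolutions.** By (2) and (3), every $\tilde\psi\in\mathbb L_r$ satisfies

$$(H_G-\Pi H_G\Pi)\tilde\psi=(I-\Pi)V(\Pi_{r-1}+\Pi_r)\tilde\psi .$$

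Also $\|V\|\le\sum_{i,j}|E_{ij}|\le n^2$. Applying Duhamel's formula in each layer, the two final states differ in norm by at most $e^2n^2T(Cp\eta)^{r/200}$. The expectations of $O_a$ differ by at most twice this amount, and $2e^2<15$. ∎

### B.3 Proof of Proposition 4.3

A *pattern* is a graph $F$ with $q$ labelled nodes, not necessarily distinct, that has a path decomposition in which every bag has size at most $3r$ and contains all the labelled nodes. Loops and parallel edges are allowed. Let $\hom(F,G;a)$ count the homomorphisms that send the labelled nodes to $a$.

**Truncated encodings are combinations of pattern counts.** Fix $n$ and a protocol. We show that $f_G^{(r)}(a)$ is a linear combination of the numbers $\hom(F,G;a)$, with coefficients independent of $G$ and $a$.

Let $W$ be the matrix with one column for each $x\in[n]^r$, $\beta\in\{0,1\}^r$ and $0\le k\le n$. That column is the sum of $|S\rangle$ over the $k$-sets $S$ with $\mathbf 1_S(x_i)=\beta_i$ for all $i$. We call $(\beta,k)$ the auxiliary index. By Lemma A.1 the columns span $\mathbb L_r$, so

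$$\Pi:=\Pi_{\le r}=W\Gamma^+W^\dagger,$$

where $\Gamma^+$ is the pseudoinverse of $\Gamma=W^\dagger W$.

Expanding the exponentials expresses $f_G^{(r)}(a)$ as a limit of linear combinations of terms

$$\psi_a^\dagger\,\Pi O_1\Pi O_2\cdots\Pi O_j\Pi\,\psi_a ,$$

where each $O_i$ is $H_G$, $O_a$, one of the unitaries of the protocol, or the adjoint of one. Substitute the formula for $\Pi$, and write $H_G=\frac12\sum_{v,v'}A_{vv'}(X_vX_{v'}+Y_vY_{v'})$.

Each term becomes a sum over auxiliary indices, over a sequence of $r$-tuples, and over one pair $(v,v')$ for each occurrence of $H_G$. Apart from the entries $A_{vv'}$, every factor involves at most two consecutive $r$-tuples, the anchors, and one such pair. By permutation symmetry, it depends on these nodes only through the equalities among them. It is therefore a polynomial in equality indicators, with coefficients independent of $G$.

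Expand these polynomials. In each monomial, identify the variables that are declared equal. The sum over the remaining variables is a homomorphism count. For bags, take two consecutive $r$-tuples, their associated pair if there is one, and the anchors. These bags have size at most $2r+2+q\le3r$, and identifying variables that share a bag preserves a path decomposition. So the count is a pattern count.

There are finitely many pairs $(G,a)$ on $n$ nodes. The span of the pattern counts is therefore closed under limits, which proves the claim.

**Part 1.** A product of two pattern counts is a pattern count: glue the patterns along their labels and concatenate the decompositions. The pattern counts thus span an algebra of functions, containing the constants, on the disjoint union of the $q$-tuples of $G_0$ and of $G_1$.

Group tuples into classes according to their values on all patterns. The indicator of each class belongs to the algebra. Each pattern count has the same sum over the tuples of $G_0$ as over those of $G_1$, because that sum is a homomorphism count of pathwidth less than $3r$. Hence every class has equally many tuples from the two graphs.

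Choose $\pi$ to preserve the classes. It preserves distinctness of entries, because the indicator of $a_i=a_j$ is a pattern count. Then $f^{(r)}_{G_0}(a)=f^{(r)}_{G_1}(\pi a)$ for every protocol. Apply Theorem 4.2 to both graphs.

**Part 2.** The hypothesis implies that of Part 1. Replace each encoding by its truncation, which changes it by at most $T\delta$.

For a pattern $F$ and an integer $s$, the condition $\hom(F,G;a)=s$ is definable in counting logic with $3r+1$ variables (Dvořák, 2010). On $n$-node graphs, each level set of a truncated encoding is a finite Boolean combination of such conditions. Substituting these definitions turns a sentence about the graphs with features into a sentence about the plain graphs, with the same number of variables. The graphs therefore remain $3r$-WL-equivalent. ∎

### B.4 Proof of Theorem 4.4

**CFI graphs.** Let $B$ be a connected graph with at least one edge and a distinguished node $v_*$. For $i\in\{0,1\}$, the graph $B_i$ has a node $(v,\alpha)$ for each node $v$ of $B$ and each assignment $\alpha$ of bits to the edges at $v$ whose parity is $i$ if $v=v_*$ and $0$ otherwise. These nodes form the *fibre* of $v$. Two nodes $(v,\alpha)$ and $(v',\alpha')$ are adjacent if $e=vv'$ is an edge of $B$ and $\alpha_e=\alpha'_e$.

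We use the following known result (Roberson, 2022; Neuen, 2024; for pathwidth see Neuen and Seppelt, 2026, Section 4.2).

> **Fact.** If $\hom(F,B_0)\ne\hom(F,B_1)$, then $F$ has treewidth at least that of $B$ and pathwidth at least that of $B$.

We also use an observation of Roberson. The lifts of a homomorphism $\varphi:F\to B$ to $B_i$ are the solutions of a linear system over $\mathbb F_2$, with one parity equation per node of $F$ and one agreement equation per edge. The two systems have the same left side, and the one for $B_0$ is homogeneous. So $\varphi$ either has equally many lifts to both graphs, or has lifts to $B_0$ only. In the second case we call $\varphi$ *obstructed*. Every automorphism of $B$ is obstructed, since adding all its equations for $B_1$ gives $0=1$.

**Complements.** The complement $\overline G$ has adjacency matrix $J-I-A$. Expanding over the edges of $F$ writes $\hom(F,\overline G)$ as a signed sum of counts $\hom(F',G)$, where $F'$ arises from $F$ by deleting and contracting edges. The only term that keeps every edge is $\pm\hom(F,G)$. In particular, complementing both graphs preserves equality of homomorphism counts of bounded treewidth or pathwidth.

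Suppose that $\overline G$ has maximum degree $\Delta_0\le n/2-1$. Complementing changes $E$ to $-E$, so

$$d\ge n/2,\qquad\lambda\le2\Delta_0,\qquad\|E\|_F^2\le n\Delta_0,\qquad\|E\mathbf 1\|^2\le n\Delta_0^2 .$$

The last quantity vanishes for regular graphs. For every $r\ge1$, this gives

$$\eta_r(G)=O(\Delta_0/\sqrt n),\qquad\text{and}\qquad\eta_r(G)=O\big(\sqrt{\Delta_0/n}\big)\ \text{ if $G$ is regular}. \tag{6}$$

**Part (a).** Let $B$ be a connected bipartite cubic expander on $N$ nodes, with $4\mid N$. For instance, take the bipartite double cover of a cubic graph whose nontrivial eigenvalues have absolute value at most $2.9$ (Friedman, 2008). By expansion, its treewidth is at least $c_0N$ for an absolute constant $c_0>0$. The graphs $B_0,B_1$ are 6-regular on $n=4N$ nodes. Set $r=\lfloor c_0N/4\rfloor$.

Let $D$ be the largest even integer with $4D+6\le\Delta$. For large $N$, Friedman's theorem gives a $D$-regular graph $R$ on the nodes of $B$ whose nontrivial eigenvalues have absolute value at most $3\sqrt D$. Form $G_i$ from $B_i$ by completely joining the fibres of $v$ and $v'$ whenever $vv'$ is an edge of $R$ but not of $B$. All degrees lie between $4D-6$ and $4D+6$.

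A homomorphism $F\to G_i$ projects to a homomorphism $\varphi:F\to B\cup R$. Let $F_\varphi$ be the spanning subgraph of $F$ formed by the edges mapped to edges of $B$. The other edges impose no constraint on a lift. Thus the lifts of $\varphi$ to $G_i$ are exactly the lifts of $\varphi:F_\varphi\to B$ to $B_i$.

Taking $F=B$ gives

$$\hom(B,G_0)-\hom(B,G_1)\ge|\mathrm{Aut}(B)|, \tag{7}$$

so the graphs are not isomorphic. If $\hom(F,G_0)\ne\hom(F,G_1)$ for some $F$, then some $\varphi:F_\varphi\to B$ is obstructed, and so $\hom(F_\varphi,B_0)>\hom(F_\varphi,B_1)$. By the Fact, $F$ has treewidth greater than $3r$. Hence $G_0$ and $G_1$ are $3r$-WL-equivalent.

It remains to bound $\eta_r$. The adjacency matrix of $G_i$ is $A_R\otimes J_4+E_0$, where $E_0$ is symmetric with absolute row sums $6$. Therefore

$$E=\Big(A_R-\frac DNJ_N\Big)\otimes J_4+E_0+\Big(\frac{4D}n-\rho\Big)J+\rho I .$$

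Since $|d-4D|\le7$, we get $\lambda\le12\sqrt D+14$. We also have $\|E\|_F^2\le dn$ and $\|E\mathbf 1\|^2\le144n$. As $r=\Theta(n)$, it follows that $\eta_r(G_i)=O(\Delta^{-1/2})$, with an absolute implied constant.

For large $\Delta$ and $p\le\Delta^{1/8}$, we thus have $Cp\eta\le\Delta^{-1/4}$. Proposition 4.3(2) applies with $\delta\le30n^2\Delta^{-r/800}=\Delta^{-\Omega(n)}$.

**Part (b).** Keep $B$ and $r$, and let $G_i=\overline{B_i}$. These graphs are $(n-7)$-regular, non-isomorphic and $3r$-WL-equivalent. By (6), $Cp\eta\le n^{-1/4}$ for $p\le n^{1/8}$ and large $n$. Proposition 4.3(2) gives $\delta=n^{-\Omega(n)}$.

**Part (c).** Let $B$ be the complete binary tree of height $h$, which has pathwidth $\lceil h/2\rceil$. The graphs $B_0,B_1$ have $n=\Theta(2^h)$ nodes and maximum degree at most $6$. Their homomorphism counts from the tree $B$ differ, so 1-WL distinguishes them. It therefore also distinguishes their complements $G_0,G_1$.

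Put $r=\lfloor h/6\rfloor$. By the Fact and the remark on complements, $G_0$ and $G_1$ have equal homomorphism counts from all graphs of pathwidth less than $3r$. Again (6) gives $Cp\eta\le n^{-1/4}$. Proposition 4.3(1) gives $\delta\le30n^{2-r/800}=n^{-\Omega(\log n)}$. ∎

### B.5 Proof of Proposition 4.5

The base graph $B$ has $m=3N/2=3n/8$ edges, and $m$ is even. We show that the energy moments of some $u_k$ first differ at order $m$.

**Only $B$ contributes.** Let $F$ be a multigraph with at most $m$ edges and no isolated nodes. We claim that $\hom(F,G_0)=\hom(F,G_1)$ unless $F\cong B$. By the decompositions in Section B.4, it suffices to prove that $F\cong B$ whenever some $\varphi:F\to B$ is obstructed.

In that case, some of the lifting equations for $B_1$ add up to $0=1$. Let $\mathcal U$ be the set of nodes and $\mathcal M$ the set of edges whose equations are used. Then $\mathcal U$ has an odd number of nodes above $v_*$. Moreover, for each node $x$ of $F$ and each edge $e$ of $B$ at $\varphi(x)$, the number of $\mathcal M$-edges at $x$ above $e$ is odd exactly when $x\in\mathcal U$.

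Counting the $\mathcal M$-edges above $e=vv'$ from both ends gives

$$|\mathcal U\cap\varphi^{-1}(v)|\equiv|\mathcal M\cap\varphi^{-1}(e)|\equiv|\mathcal U\cap\varphi^{-1}(v')|\pmod2 .$$

Since $B$ is connected, all these numbers are odd. As $F$ has at most $m$ edges, exactly one lies above each edge of $B$. A node of $\mathcal U$ above $v$ is incident with all three edges that lie above the edges at $v$. Hence $F\cong B$.

For $F=B$, the two counts differ by at least $|\mathrm{Aut}(B)|$ in absolute value. In case (a) this is (7). In case (b) it follows from the complement expansion, because the terms with fewer than $m$ edges cancel.

**Lower moments agree.** The expectation in $u_k$ of a product of Pauli operators depends on their positions only through the equalities among them. So $\langle u_k|H_G^j|u_k\rangle$ is a linear combination of homomorphism counts from multigraphs with at most $j$ edges, with coefficients independent of $G$. For $j<m$ and every $k$, it takes the same value on $G_0$ and $G_1$.

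**The $m$-th moments differ.** We first compute in the product state $|+\rangle^{\otimes n}$. Expand $H_G^m$ using

$$H_G=\tfrac12\sum_{P\in\{X,Y\}}\sum_{v,v'}A_{vv'}P_vP_{v'} .$$

There are $2m$ operator slots, two in each factor. Apply the moment-cumulant formula on each qubit, keeping the operators in their order. This gives

$$\langle H_G^m\rangle_+=2^{-m}\sum_{\mathbf P\in\{X,Y\}^m}\ \sum_{\tau}\operatorname{cum}(\mathbf P,\tau)\,\hom(F_\tau,G).$$

Here $\tau$ ranges over partitions of the slots. The multigraph $F_\tau$ has one node per block and one edge per factor. The number $\operatorname{cum}(\mathbf P,\tau)$ is the product of the ordered cumulants of the blocks in the one-qubit state $|+\rangle$.

Only partitions with $F_\tau\cong B$ contribute to the difference between the two graphs, and their blocks have size three. The third cumulant is the expectation of the ordered product of the centred operators, each of which is $X-I$ or $Y$. We have

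$$(X-I)|+\rangle=0,\qquad\langle+|Y^3|+\rangle=0,\qquad\langle+|Y(X-I)Y|+\rangle=-2 .$$

So a block has a nonzero cumulant only if it reads $Y,X,Y$. Every nonzero product equals $(-2)^N$, and no cancellation occurs.

Since $B$ is bipartite and cubic, it has a proper 3-edge-colouring. Let $\mathbf P$ consist of $m/3$ copies of $Y$, then $m/3$ of $X$, then $m/3$ of $Y$. List the edges of $B$ colour by colour and orient each one. Each of these $2^m((m/3)!)^3$ choices defines a partition with $F_\tau\cong B$ and a nonzero cumulant. A given partition arises from at most $|\mathrm{Aut}(B)|$ choices. Consequently,

$$\big|\langle H_{G_0}^m\rangle_+-\langle H_{G_1}^m\rangle_+\big|\ge((m/3)!)^3\ge(m/9)^m .$$

Since $H_G$ preserves particle number, $\langle H_G^m\rangle_+$ is the binomial average of the numbers $\langle u_k|H_G^m|u_k\rangle$. For some $k$, these numbers therefore differ by at least $(m/9)^m$ between the two graphs.

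**From moments to probabilities.** For this $k$, let $g(t)$ be the difference of the two return probabilities. The lower moments agree and $m$ is even, so $|g^{(m)}(0)|\ge2(m/9)^m$.

We have $\|H_{G_i}\|\le\Delta n$ and $g(0)=0$. Thus $g(t)/t$ is an entire function of exponential type at most $\omega=2\Delta n$, and it is bounded on the real line. Its $(m-1)$-th derivative at zero is $g^{(m)}(0)/m$. Bernstein's inequality and $\omega\ge m$ give

$$\sup_{t\ne0}\frac{|g(t)|}{|t|}\ge\frac{2(m/9)^m}{m\,\omega^{m-1}}\ge2\Big(\frac m{9\omega}\Big)^m=2(48\Delta)^{-3n/8}. \qquad∎$$

### B.6 Proof of Theorem 4.6

Corollary 3.5 of arXiv:2612.27922 and its proof provide, for infinitely many $n$, two non-isomorphic $n$-node SRGs with the same parameters and degree $3(\sqrt n-1)$ that are $w$-WL-equivalent for some $w=\Omega(\log n)$.

Let $G_0,G_1$ be their complements. These are again non-isomorphic, $w$-WL-equivalent SRGs with the same parameters. Choose $r=\Theta(\log n)$ with $3r\le w$.

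By the regular case of (6), $\eta=O(n^{-1/4})$. Thus $Cp\eta\le n^{-1/9}$ for $p\le n^{1/8}$ and large $n$. Proposition 4.3(2) gives $\delta\le30n^{2-r/1800}=n^{-\Omega(\log n)}$. ∎

### B.7 Proof of Proposition 4.7

We first compute the truncated correlations. Let $W$ be as in Section B.3. The matrices $W^\dagger W$, $W^\dagger H_GW$ and $W^\dagger Z_iZ_jW$ have order $n^{O(r)}$. Their entries are integers with $O(n)$ bits, computable in polynomial time from binomial coefficients. The same holds for the vector $\binom nk^{1/2}W^\dagger u_k$.

Exact Gram-Schmidt orthogonalization, carried out through $W^\dagger W$ and followed by normalization, expresses the truncated hamiltonian in an orthonormal basis of $\mathbb L_r$. It is then a Hermitian matrix of norm at most $n^2$. So the truncated correlations can be computed to error $\varepsilon/2$ in time $n^{O(r)}\operatorname{poly}(1+|t|,\log(2/\varepsilon))$. It remains to choose $r$ so that Theorem 4.2 gives error at most $\varepsilon/2$.

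In case 1, (6) gives $\eta_r=O(n^{-\gamma/2})$, so a constant $r$ depending on $b$ and $\gamma$ suffices.

In case 2, the absolute bound for primitive SRGs states that the multiplicity $\nu$ of each nontrivial eigenvalue $\theta$ satisfies $n\le\nu(\nu+3)/2$ (Brouwer and Van Maldeghem, 2022). Since $\nu\theta^2\le\operatorname{tr}A^2\le n^2$, we obtain $\lambda=O(n^{3/4})$. Also $\mu\le n$ and $d\ge n/3$, so

$$\eta_r=O(n^{-1/4}+r^{-1/2}).$$

A sufficiently large constant multiple of $\log n/\log\log n$ is therefore a valid choice of $r$. ∎
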